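# One Norm Suffices: A Short Convergence Proof for Federated Policy Gradient with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the guarantee of Wang, He, Zhang, Miao and Anderson for federated reinforcement learning in arbitrarily different environments. With $N$ agents, $K$ local steps and $R$ rounds, their algorithm FedSVRPG-M brings the mean squared gradient of the average performance down to order $(\bar L\Delta\sigma/NKR)^{2/3}+\bar L\Delta/R$. We give a short proof with the same assumptions and no larger a constant $\bar L$. All quantities are measured in one norm, the root mean square over the entire run. Four inequalities between four numbers then yield the theorem. The same argument covers the companion algorithm FedHAPG-M.

## 1. Introduction

In federated reinforcement learning (FRL), several agents train one policy while keeping their trajectories private. Wang et al. (2024), cited below as [W], showed that momentum gives exact convergence and a linear speedup in the number of agents, however much the environments differ.

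Their proof follows the algorithm step by step. It derives a recursion for the squared estimation error, runs one induction over local steps and another over rounds, and then combines the results. Yet the theorem concerns only an average over the run. This suggests a question:

> *Can the whole proof be carried out on averages over the run?*

It can. Our contributions are as follows.

- **A short proof.** In the run-averaged norm, momentum amplifies a bias by at most $1/\beta$ and martingale noise by at most $1/\sqrt\beta$. Summing local steps amplifies them by at most $K$ and $\sqrt K$. These facts and the triangle inequality replace the three main lemmas of [W]. The complete proof is Appendices A–C, and its only imported RL fact is the policy gradient theorem.

- **One argument for both algorithms.** The local estimator enters only through its mean and one variance bound.

- **An explicit step-size range.** Our range contains the one established by the proof in [W]. The appendix statement in [W] omits a hypothesis that its proof uses, and we show that it is false without it.

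**Table 1.** Comparison of the proofs for FedSVRPG-M.

| Step | [W] | This paper |
|---|---|---|
| Smoothness and importance weights | two cited results | proved directly |
| Estimation error | squared recursion with auxiliary weights | three gain bounds |
| Client drift | induction over local steps, then a triple sum | two gain bounds |
| Growth of local gradients | induction over rounds | path length |
| Assembly | summation of coupled recursions | substitution among four numbers |

## 2. Related Work

**Federated momentum.** The analysis in [W] adapts that of Cheng et al. (2024) for supervised learning, and these are the closest earlier proofs. Zhao et al. (2026) use the same error and drift lemmas for multiobjective problems, assuming bounded local gradients along the iterates. We know of no shorter earlier proof of the theorem.

**Proof techniques.** Our ingredients have precedents. The error recursion is that of STORM (Cutkosky and Orabona, 2019), unrolled as in Cutkosky and Mehta (2020). The ascent inequality that retains the squared step appears in Li et al. (2021). Bounding client drift in terms of itself is common, for example in J. Wang et al. (2020). Closing a loop of inequalities between sequence norms is the small-gain method, used in distributed optimization by Nedić et al. (2017). Our contribution is to combine these in a single norm, so that no per-round error or drift estimate is needed.

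**Policy gradient.** Lemma B.1 reproves versions of estimates of Xu et al. (2019) and Shen et al. (2019). Fatkhullin et al. (2023) and Paczolay et al. (2026) avoid assumptions on importance weights by using other estimators. Appendix D uses the observation of Zhang et al. (2021) that short steps have bounded weights. Appendix E exploits the known fixed-point bias of local updates (Charles and Konečný, 2021).

## 3. Preliminaries

**Policy gradients.** Consider a Markov decision process (MDP) with horizon $H$, discount $\gamma\in(0,1)$ and rewards $\mathcal R(s,a)\in[0,R_{\max}]$. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, induces a density $p(\tau\mid\theta)$ on trajectories. Set
$$g(\tau\mid\theta)=\sum_{t=0}^{H-1}\Big(\sum_{h=t}^{H-1}\gamma^h\mathcal R(s_h,a_h)\Big)\nabla\log\pi_\theta(a_t\mid s_t).$$
The policy gradient theorem (Sutton et al., 1999; Baxter and Bartlett, 2001) states that for $\tau\sim p(\cdot\mid\theta)$, the mean of $g(\tau\mid\theta)$ is the gradient of the expected discounted return.

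**Importance sampling.** The weight
$$w(\tau\mid y,z)=\frac{p(\tau\mid y)}{p(\tau\mid z)}=\prod_{h=0}^{H-1}\frac{\pi_y(a_h\mid s_h)}{\pi_z(a_h\mid s_h)}$$
turns expectations under $z$ into expectations under $y$. Its mean under $z$ is one.

## 4. Problem Formulation

The $N$ agents share state and action spaces. Their rewards, transition kernels and initial distributions are unrelated. Write $p^{(i)}$, $g_i$ and $J_i$ for the trajectory density, gradient estimator and expected return of agent $i$. We seek a stationary point of $J=\frac1N\sum_iJ_i$. For the initial point $\theta_0$, put
$$\Delta=\sup J-J(\theta_0),\qquad G_0=\frac1N\sum_i\|\nabla J_i(\theta_0)\|^2.$$
We take $\Delta>0$, since otherwise $\theta_0$ is already optimal.

## 5. Algorithms

Both algorithms of [W] start from $\theta_{-1}=\theta_0$ and
$$u_0=\frac1{NB}\sum_{i=1}^N\sum_{b=1}^Bg_i(\tau^{(i)}_b\mid\theta_0),$$
with independent $\tau_b^{(i)}\sim p^{(i)}(\cdot\mid\theta_0)$. In round $r=0,\dots,R-1$, agent $i$ sets $\theta^{(i)}_{r,0}=\theta_r$ and takes the steps $\theta^{(i)}_{r,k+1}=\theta^{(i)}_{r,k}+\eta u^{(i)}_{r,k}$ for $k=0,\dots,K-1$. From the agents' displacements the server computes
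$$u_{r+1}=\frac1{NK}\sum_{i,k}u^{(i)}_{r,k},\qquad\theta_{r+1}=\theta_r+\lambda u_{r+1}.$$
To describe one local step, abbreviate $x=\theta^{(i)}_{r,k}$ and $y=\theta_{r-1}$. The momentum coefficient is $\beta\in(0,1]$.

### 5.1 FedSVRPG-M

The agent draws a fresh $\tau\sim p^{(i)}(\cdot\mid x)$ and uses
$$u^{(i)}_{r,k}=\beta g_i(\tau\mid x)+(1-\beta)\big[u_r+g_i(\tau\mid x)-w(\tau\mid y,x)g_i(\tau\mid y)\big].$$

### 5.2 FedHAPG-M

The agent draws $z$ uniformly from the segment $[x,y]$, then $\tau\sim p^{(i)}(\cdot\mid z)$, and uses
$$u^{(i)}_{r,k}=\beta\, w(\tau\mid x,z)g_i(\tau\mid x)+(1-\beta)\big[u_r+A_i(\tau\mid z)(x-y)\big],$$
where $A_i=g_i\,(\nabla\log p^{(i)})^\top+\nabla g_i$.

## 6. Convergence Analysis

The assumptions are those of [W]. Each holds for all agents, parameters, states and actions.

**Assumption 6.1.** $\|\nabla\log\pi_\theta(a\mid s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a\mid s)\|\le M$.

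**Assumption 6.2.** $\mathbb E\|g_i(\tau\mid\theta)-\nabla J_i(\theta)\|^2\le\sigma^2$ for $\tau\sim p^{(i)}(\cdot\mid\theta)$.

**Assumption 6.3.** $\operatorname{Var}w(\tau\mid y,z)\le W$ for $\tau\sim p^{(i)}(\cdot\mid z)$.

Define
$$C_g=\frac{HGR_{\max}}{1-\gamma},\quad L_g=\frac{HMR_{\max}}{1-\gamma},\quad L=L_g+HGC_g,\quad L_W=L_g+\sqrt{1+W}\,HGC_g .$$
Let $\bar L$ be any number with $\bar L\ge L_W$. The constant $\bar L$ of [W] qualifies, because its square is at least $6L_g^2+48(1+W)H^2G^2C_g^2$. The symbol $\lesssim$ hides only numerical factors.

**Theorem 6.4 (FedSVRPG-M).** *Let Assumptions 6.1–6.3 hold, and choose*
$$\beta=\min\Big\{1,\Big(\frac{NK\bar L^2\Delta^2}{\sigma^4R^2}\Big)^{1/3}\Big\},\qquad \lambda\bar L=\min\Big\{\frac1{24},\sqrt{\frac{\beta NK}{162}}\Big\},\qquad B=\Big\lceil\frac K{R\beta^2}\Big\rceil.\tag{1}$$
*For every constant local step-size $\eta>0$ with*
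$$\eta K\bar L\le\frac1{20}\min\Big\{\beta,\ \sqrt{\frac\beta N},\ \sqrt{\frac{\Delta}{G_0\lambda R}},\ \frac1{\lambda LR}\Big\},\tag{2}$$
*we have*
$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla J(\theta_r)\|^2\lesssim\Big(\frac{\bar L\Delta\sigma}{NKR}\Big)^{2/3}+\frac{\bar L\Delta}R.\tag{3}$$

**Comparison with prior work.** Theorem 6.4 of [W] asserts that suitable $\beta,\lambda,\eta$ exist, so it follows in full. Its appendix version, [W, Theorem C.4], uses (1) and lists the condition
$$\eta K\bar L\le c\min\Big\{\sqrt{\frac\Delta{G_0\lambda R}},\ \sqrt{\frac\beta N},\ \Big(\frac\beta{NK}\Big)^{1/4}\Big\}\tag{4}$$
for an unspecified numerical $c$. Its proof also invokes [W, Lemma C.3], whose hypothesis forces
$$(1-\beta)\eta K\bar L\le\beta/56\qquad\text{and}\qquad \eta K\bar L\le1/(48e\lambda LR).$$
Together with (4) for $c\le1/40$, these imply (2). Condition (4) alone is insufficient for every $c>0$, as Appendix E shows.

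**Theorem 6.5 (FedHAPG-M).** *Theorem 6.4 also holds for FedHAPG-M. Moreover, under Assumptions 6.1 and 6.2 alone, there are $\beta,\lambda,\eta$ for which FedHAPG-M, with $B=\lceil K/(R\beta^2)\rceil$, satisfies (3) with $L$ in place of $\bar L$.*

The second sentence recovers the constant $\hat L\ge L$ of [W], which does not involve $W$. That constant is obtained in [W] by applying Assumption 6.2 to the weighted gradient $wg_i$, which the assumption does not cover. We therefore give a separate argument for it, in which $\eta$ is not explicit.

**Corollary 6.6.** *If $NK\le\sigma/\sqrt\epsilon$, either algorithm makes the left side of (3) at most $\epsilon$ with $O(\epsilon^{-3/2}/N)$ trajectories per agent.*

Indeed, $R$ of order $\bar L\Delta\sigma/(NK\epsilon^{3/2})$ suffices, and then $B=O(K+\epsilon^{-1/2}/N)$.

## 7. Conclusion

The guarantee of [W] follows from four inequalities between averages over the run. Heterogeneity enters through a single term of the drift bound. That term carries a factor $\beta$, which cancels the amplification $1/\beta$ caused by momentum, and the local step-size controls what remains.

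## A. Notation

Let $n=NK$ and $\operatorname{rms}(X)=(\mathbb E\|X\|^2)^{1/2}$. For an array of random vectors, define the norm
$$\|X\|_\star=\Big(\frac1{Rn}\sum_{r=0}^{R-1}\sum_{i=1}^N\sum_{k=0}^{K-1}\mathbb E\|X^{(i)}_{r,k}\|^2\Big)^{1/2}.$$
We denote an array by its general entry, which need not depend on all three indices. Write
$$u^{(i)}_{r,k}=m^{(i)}_{r,k}+\xi^{(i)}_{r,k},\qquad m^{(i)}_{r,k}=\nabla J_i(\theta^{(i)}_{r,k})+(1-\beta)\big(u_r-\nabla J_i(\theta_{r-1})\big),$$
and put $e_r=u_{r+1}-\nabla J(\theta_r)$ for $r\ge-1$. The four numbers in the proof are
$$Z=\big(\|\nabla J(\theta_r)\|_\star^2+\|u_{r+1}\|_\star^2\big)^{1/2},\quad S=\|\xi\|_\star,\quad \mathcal E=\|e_r\|_\star,\quad D=\|\theta^{(i)}_{r,k}-\theta_r\|_\star.$$
They are finite. Indeed, $g_i$ and $A_i$ are bounded and $w(\tau\mid y,z)\le e^{HG\|y-z\|}$, so every variable in a finite run is bounded. We will compare $Z$ with
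$$\mu=\Big(\frac\Delta{\lambda R}+\frac{\beta\sigma^2}n\Big)^{1/2}.$$

## B. Useful Lemmas and Inequalities

**Lemma B.1.** *Let $\tau\sim p^{(i)}(\cdot\mid z)$.*

*(i) $A_i(\tau\mid z)$ has norm at most $L$ and mean $\nabla^2J_i(z)$. Hence $J_i$ and $J$ are $L$-smooth.*

*(ii) The vector $\Psi(y,z)=w(\tau\mid y,z)g_i(\tau\mid y)-g_i(\tau\mid z)$ has mean $\nabla J_i(y)-\nabla J_i(z)$, and $\operatorname{rms}\Psi(y,z)\le L_W\|y-z\|$.*

*Proof.* Assumption 6.1 gives $\|g_i\|\le C_g$, $\|\nabla g_i\|\le L_g$ and $\|\nabla\log p^{(i)}\|\le HG$. These bounds allow us to differentiate $\nabla J_i=\int g_i\,p^{(i)}d\tau$ under the integral, which gives (i).

The mean in (ii) follows by change of measure. With $z_t=z+t(y-z)$,
$$w(\tau\mid y,z)-1=\int_0^1w(\tau\mid z_t,z)\,\big\langle\nabla\log p^{(i)}(\tau\mid z_t),\,y-z\big\rangle\,dt.$$
Each weight in the integral has rms at most $\sqrt{1+W}$, so $\operatorname{rms}(w-1)\le\sqrt{1+W}\,HG\|y-z\|$. Now apply the triangle inequality to
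$$\Psi=(w-1)g_i(\tau\mid y)+[g_i(\tau\mid y)-g_i(\tau\mid z)].\qquad∎$$

## C. Federated Stochastic Variance-Reduced Policy Gradient with Momentum

**Lemma C.1 (One step).** *Order the local steps lexicographically by $(r,k,i)$. Conditionally on everything drawn before a step,*
$$\mathbb E\,\xi^{(i)}_{r,k}=0,\qquad\operatorname{rms}\xi^{(i)}_{r,k}\le\beta\sigma+\bar L\,\|\theta^{(i)}_{r,k}-\theta_{r-1}\|.\tag{5}$$
*In particular, the $\xi^{(i)}_{r,k}$ are martingale differences and are pairwise orthogonal.*

*Proof.* We have $u^{(i)}_{r,k}=(1-\beta)u_r+\beta g_i(\tau\mid x)-(1-\beta)\Psi(y,x)$. Apply Assumption 6.2 and Lemma B.1(ii), noting that centering does not increase rms. ∎

From here on, (5) is all that we use about the local estimator.

**Lemma C.2 (Four inequalities).** *If $\lambda\bar L\le1/8$ and $B\ge K/(R\beta^2)$, then*
$$\tfrac78Z^2\le2\mu^2+\mathcal E^2,\tag{6}$$
$$S\le\beta\sigma+\bar L(D+\lambda Z),\tag{7}$$
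$$\mathcal E\le\mu+S/\sqrt{\beta n}+\bar LD/\beta,\tag{8}$$
$$D\le\eta\sqrt K\,S+\eta K\big[\bar L(D+\lambda Z)+Z+\mu+\beta\Gamma\big],\tag{9}$$
*where $\Gamma:=\|\nabla J_i(\theta_{r-1})\|_\star\le\sqrt{G_0}+\lambda LRZ$.*

*Proof.* **Ascent.** Smoothness and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give
$$\|\nabla J(\theta_r)\|^2+(1-\lambda L)\|u_{r+1}\|^2\le\tfrac2\lambda\big(J(\theta_{r+1})-J(\theta_r)\big)+\|e_r\|^2.\tag{10}$$
Taking expectations and averaging over $r$ gives (6).

**Noise.** The difference $\theta_r-\theta_{r-1}$ equals $\lambda u_r$ for $r\ge1$ and vanishes for $r=0$. Hence
$$\|\theta^{(i)}_{r,k}-\theta_{r-1}\|_\star\le D+\lambda Z,$$
and (5) gives (7).

**Error.** Let $\bar\xi_r$ and $b_r$ be the averages over $(i,k)$ of $\xi^{(i)}_{r,k}$ and of $\nabla J_i(\theta^{(i)}_{r,k})-\nabla J_i(\theta_r)$. Averaging the local directions gives
$$e_r=(1-\beta)e_{r-1}+\bar\xi_r+b_r.\tag{11}$$
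With $\bar\xi_j=b_j=0$ for $j<0$, this reads
$$e_r=(1-\beta)^{r+1}e_{-1}+\sum_{j\ge0}(1-\beta)^j\bar\xi_{r-j}+\sum_{j\ge0}(1-\beta)^jb_{r-j}.$$
The weights $(1-\beta)^j$ sum to $1/\beta$, and their squares sum to at most $1/\beta$. Delaying $\bar\xi$ or $b$ does not increase its norm. The three terms are therefore bounded as follows, which proves (8).

- The first has norm at most $\mu$, since $\mathbb E\|e_{-1}\|^2\le\sigma^2/(NB)\le\beta R\mu^2$.
- By orthogonality, the second has norm at most $\|\bar\xi_r\|_\star/\sqrt\beta=S/\sqrt{\beta n}$.
- By the triangle inequality and smoothness, the third has norm at most $\|b_r\|_\star/\beta\le LD/\beta$.

**Drift.** We have $\theta^{(i)}_{r,k}-\theta_r=\eta\sum_{j<k}(\xi^{(i)}_{r,j}+m^{(i)}_{r,j})$. Orthogonality for $\xi$ and Cauchy–Schwarz for $m$ give
$$D\le\eta\sqrt K\,S+\eta K\|m\|_\star .$$
Now write
$$m^{(i)}_{r,k}=\big[\nabla J_i(\theta^{(i)}_{r,k})-\nabla J_i(\theta_{r-1})\big]+(1-\beta)u_r+\beta\nabla J_i(\theta_{r-1}).$$
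The bracket has norm at most $\bar L(D+\lambda Z)$. Since $u_0$ is unbiased,
$$\|u_r\|_\star^2\le\|u_{r+1}\|_\star^2+\tfrac1R\big(\|\nabla J(\theta_0)\|^2+\mathbb E\|e_{-1}\|^2\big)\le Z^2+\mu^2.$$
This proves (9). Finally,
$$\|\nabla J_i(\theta_{r-1})\|\le\|\nabla J_i(\theta_0)\|+\lambda L\sum_{j=1}^R\|u_j\|,$$
and the last sum has rms at most $RZ$. This gives the bound on $\Gamma$. ∎

### C.1 Proof of Theorem 6.4

**Theorem C.3 (Complete version of Theorem 6.4).** *Let $\beta\in(0,1]$ and $B\ge K/(R\beta^2)$. Suppose that*
$$\lambda\bar L\le\tfrac18\min\{1,\sqrt{\beta n}\},\qquad\kappa:=\eta K\bar L\le\frac1{20}\min\Big\{\beta,\ \sqrt{\frac\beta N},\ \frac\mu{\sqrt{G_0}},\ \frac1{\lambda LR}\Big\}.$$
*Then $\frac1R\sum_{r<R}\mathbb E\|\nabla J(\theta_r)\|^2\le Z^2\le22\mu^2$.*

*Proof.* Put $\hat S=S/\sqrt{\beta n}$ and $\hat D=\bar LD/\beta$. Inequality (7) gives
$$\hat S\le\mu+\hat D+Z/8.$$
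The last two conditions on $\kappa$ give $20\kappa\Gamma\le\mu+Z$. Multiply (9) by $20\bar L/\beta$ and use the first two conditions:
$$20\hat D\le\hat S+\big(\hat D+\tfrac98Z+\mu\big)+(\mu+Z)\le2\hat D+\tfrac94Z+3\mu.$$
Thus $\hat D\le Z/8+\mu/6$. By (8),
$$\mathcal E\le\mu+\hat S+\hat D\le\tfrac38Z+\tfrac73\mu.$$
Now (6) gives $\frac78Z^2\le2\mu^2+\frac9{32}Z^2+\frac{98}9\mu^2$, so $Z^2\le22\mu^2$. ∎

The parameters (1) and (2) satisfy these hypotheses, and for them
$$\mu^2\lesssim\frac{\bar L\Delta}R+\frac{\bar L\Delta}{R\sqrt{\beta n}}+\frac{\beta\sigma^2}n.$$
If $\beta<1$, the last two terms both equal $(\bar L\Delta\sigma/nR)^{2/3}$. If $\beta=1$, the third term is at most this value and the second is at most the first. This proves Theorem 6.4. ∎

## D. Federated Hessian Aided Policy Gradient with Momentum

**Lemma D.1.** *FedHAPG-M also satisfies (5).*

*Proof.* The weighted gradient equals $g_i(\tau\mid z)+\Psi(x,z)$. For every $z\in[x,y]$, it has mean $\nabla J_i(x)$ and centered rms at most $\sigma+L_W\|x-y\|$.

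By Lemma B.1(i), $A_i(\tau\mid z)(x-y)$ has norm at most $L\|x-y\|$. Its mean over $\tau$ and $z$ is $\nabla J_i(x)-\nabla J_i(y)$. Combine the two terms with weights $\beta$ and $1-\beta$. ∎

### D.1 Proof of Theorem 6.5

By Lemma D.1, Appendix C applies unchanged. This proves the first assertion.

**Removing $W$.** Take $\beta$ and $B$ from (1) with $L$ in place of $\bar L$, and let $\lambda L=\frac1{24}\min\{1,\sqrt{\beta n}\}$. For $\eta\le1$, all variables of the run are bounded uniformly in $\eta$. Hence the drifts and $b_r$ are uniformly $O(\eta)$ as $\eta\to0$ with everything else fixed.

Put $T=15C_g$, and let $\phi$ be the Huber function
$$\phi(v)=\begin{cases}\|v\|^2,&\|v\|\le T,\\ 2T\|v\|-T^2,&\|v\|>T.\end{cases}$$
It is $2T$-Lipschitz, at most $\|v\|^2$, and concave and increasing as a function of $\|v\|^2$. Let $\mathbb E_r$ condition on the history before round $r$, and set $t=\|e_{r-1}\|$, so that $\|u_r\|\le t+C_g$. We claim that
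$$\mathbb E_r\phi(e_r)\le(1-\tfrac\beta3)\phi(e_{r-1})+2\beta\mu^2+\tfrac\beta{36}\|\nabla J(\theta_{r-1})\|^2+O(\eta).\tag{12}$$

*Case $t\le T$.* Here $HG\|x-y\|\le\frac23+O(\eta)<\log2$ for small $\eta$. All weights between points of $[x,y]$ are then at most $2$. Lemma D.1 uses only these weights, so (5) holds with $2L$ in place of $\bar L$. By (11),
$$\mathbb E_r\|e_r\|^2\le(1-\beta)t^2+2\beta\mu^2+\tfrac\beta{72}\|u_r\|^2+O(\eta).$$
Since $\|u_r\|^2\le2t^2+2\|\nabla J(\theta_{r-1})\|^2$, this implies (12).

*Case $t>T$.* Split $\bar\xi_r=\xi'+\xi''$ into the centered weighted-gradient terms and the centered Hessian terms. Weights have mean one, so $\mathbb E_r\|\xi'\|\le2\beta C_g$. By orthogonality,
$$\mathbb E_r\|(1-\beta)e_{r-1}+\xi''\|^2\le(1-\beta)t^2+\tfrac{\beta}{576}(t+C_g)^2+O(\eta)\le(1-\tfrac{14}{15}\beta)t^2+O(\eta).$$
As a function of $\|v\|^2$, $\phi$ has slope $T/t$ at $t^2$. Concavity and the Lipschitz bound therefore give
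$$\mathbb E_r\phi(e_r)\le\phi(e_{r-1})-\tfrac{14}{15}\beta Tt+4\beta TC_g+O(\eta).$$
Since $C_g<t/15$ and $\phi(e_{r-1})\le2Tt$, this implies (12).

Let $F=\|\nabla J(\theta_r)\|_\star$. Summing (12) and using $\mathbb E\phi(e_{-1})\le\beta R\mu^2$ gives
$$\frac1R\sum_{r=0}^{R-1}\mathbb E\phi(e_r)\le9\mu^2+F^2/6+O(\eta).$$
We also have
$$\|\nabla J(\theta_r)\|^2\le\tfrac2\lambda\big(J(\theta_{r+1})-J(\theta_r)\big)+\phi(e_r).$$
For $\|e_r\|\le T$ this follows from (10). Otherwise it holds because $J$ is $C_g$-Lipschitz and $C_g^2+2C_g(\|e_r\|+C_g)\le T\|e_r\|\le\phi(e_r)$.

Averaging gives $F^2\le11\mu^2+F^2/6+O(\eta)$, so $F^2\le14\mu^2$ for small $\eta$. Bound $\mu^2$ as in Appendix C. ∎

## E. The Local Step-Size Condition

This section is not used in the proofs above. It explains why (2) cannot be replaced by (4).

**Proposition E.1.** *For any $c,C>0$, there is an instance satisfying Assumptions 6.1–6.3, (1) and (4) on which, for FedSVRPG-M, the left side of (3) exceeds $C$ times the right side.*

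*Proof.* **The instance.** Take $N=2$, $d=H=1$ and $\gamma=1/2$. Agent $i$ starts in state $i$, chooses an action in $\{0,1\}$, and receives that action as its reward. For a small $\zeta\in(0,1/20]$, let $\pi_\theta(1\mid i)=J_i(\theta)$, where
$$J_{1,2}(\theta)=\tfrac12+\zeta\cos\theta\pm\tfrac18(\sin\theta-\cos\theta)\in[\tfrac14,\tfrac34].$$
The assumptions hold with $G=\sigma=1$ and $M=W=2$, so the $\bar L$ of [W] is a numerical constant. Start at $\theta_0=3\pi/4$. Then $\Delta=(1+2^{-1/2})\zeta$ and $G_0=\zeta^2/2$.

Set $K=R^2$. Then $\beta\asymp\zeta^{2/3}$ does not depend on $R$. For large $R$, we have $\lambda=1/(24\bar L)$, and the last entry in (4) is the smallest. Choose equality in (4), so that
$$t:=\eta K=c(\beta/2)^{1/4}\bar L^{-1}R^{-1/2}.$$
Below, $R\to\infty$, and $O(\cdot)$ may depend on $\zeta$ and $c$.

The first two conditions on $\kappa$ in Theorem C.3 hold for large $R$. Since $\Gamma\le C_g$, its proof works without the other two if $\mu$ is replaced by $\max\{\mu,20\kappa C_g\}$. Hence $Z,\mathcal E,D=O(t)$ and $S=O(1)$.

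**The bias.** Let $\langle X\rangle$ be the average of $\mathbb EX$ over $(r,i,k)$, so that $|\langle X\rangle|\le\|X\|_\star$. We have $\|m^{(i)}_{r,k}-\beta J_i'(\theta_r)\|_\star=O(t)$ and $\eta\sqrt K=t/R$. The drift argument of Lemma C.2 therefore gives
$$\|\theta^{(i)}_{r,k}-\theta_r-\eta k\beta J_i'(\theta_r)\|_\star=O(t^2).$$
Since $J'=-\zeta\sin\theta$, we have $\cos2\theta=1+O(|J'|)$ and
$$\tfrac12\sum_iJ_i'J_i''=J'J''+\tfrac1{64}\cos2\theta=\tfrac1{64}+O(|J'|).$$
Taylor expansion now yields $\langle b_r\rangle=\beta t/128+O(t^2)$.

Average (11), using $\mathbb Ee_{-1}=0$ and $|\mathbb Ee_{R-1}|\le\sqrt R\,\mathcal E=O(1)$. This gives $\beta\langle e_r\rangle=\langle b_r\rangle+O(1/R)$, so
$$\langle e_r\rangle=t/128+O(t^2).$$

**The gradient.** Telescoping
$$\sin2\theta_{r+1}-\sin2\theta_r=2\lambda u_{r+1}+O\big(u_{r+1}^2+|u_{r+1}J'(\theta_r)|\big)$$
shows that $\langle u_{r+1}\rangle=O(1/R+Z^2)=O(t^2)$. Hence $\langle J'(\theta_r)\rangle=-t/128+O(t^2)$, and
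$$\liminf_{R\to\infty}R\,\|J'(\theta_r)\|_\star^2\gtrsim c^2\zeta^{1/3}.$$
On the other hand, $R$ times the right side of (3) tends to $\bar L\Delta\asymp\zeta$. Choose $\zeta$ small and then $R$ large. ∎
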